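# Legendre-type necessary conditions for strict minima of order two in nonsmooth multiobjective optimization on Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We strengthen Constantin's necessary conditions for a strict local minimum of order two of a locally Lipschitz multiobjective problem on a Banach space. Given a critical direction whose Páles–Zeidan derivatives are not $+\infty$, we find one Fritz John multiplier that satisfies both the directional inequality, with an explicit margin, and a strengthened Legendre condition, outside a set of bounded Krasnoselskii genus. The Legendre condition concerns directions in which the upper symmetric second derivatives of the data are not $+\infty$, within a subspace along which the constraint set has curvature of finite rank. The constants in the two inequalities cannot be improved. A version holds for finitely many degenerate equality constraints that are 2-regular along the given direction, provided the second differences of the objectives and active inequality constraints have uniform upper bounds on the subspace. If these bounds are quadratic forms on a closed subspace of finite codimension, and a constraint qualification holds along that direction, then the space must be isomorphic to a Hilbert space.

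**Keywords** Strict local minimum of order two · Nonsmooth multiobjective optimization · Legendre condition · Degenerate equality constraints · Krasnoselskii genus

**Mathematics Subject Classification** 90C29 · 90C46 · 90C48 · 49K27

## 1 Introduction

The subject of this paper is the problem

$$\text{Minimize } f(x)=(f_1(x),\dots,f_p(x))\ \text{ subject to } x\in D,\ \ g_i(x)\le 0,\ i=1,\dots,m. \tag{P}$$

The functions are defined on an open subset $U$ of a real Banach space $X$, and $D\subseteq U$ is arbitrary. The objectives and the active constraints are locally Lipschitz. When $D$ is the zero set of a map $h:U\to\mathbb R^r$, we call the problem $(P_1)$.

Constantin [10, Theorem 9] proved that, at a strict local minimum of order two, a certain system of inequalities has no solution among the second-order tangent vectors to $D$. Theorems 10 and 11 of [10] specialize this to regular and to degenerate equality constraints. Related conditions are given in [9, 16, 19, 21] for Lipschitz data, in [5, 18] for smooth data with nonconvex set constraints, and in [3, 4, 13] for degenerate constraints. These conditions examine one critical direction at a time.

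For smooth data there is a condition of another kind, due to Milyutin [17] and Arutyunov [2]: the Hessian of a single Lagrangian is nonnegative on a subspace of finite codimension. In a Hilbert space, a coercive version follows at a strict minimum of order two by subtracting a multiple of the squared norm from the objectives. This argument needs Hessians of the data and of the squared norm. Neither is available in the setting of [10].

We obtain a coercive condition without them. The results are as follows.

- **Theorem 2** contains [10, Theorem 9]. It adds a margin to the directional inequality, and it adds a strengthened Legendre condition for the same multiplier. The latter applies on a subspace along which $D$ has curvature of finite rank (Definition 3), in directions where the symmetric second derivatives of the data are not $+\infty$. The trade-off between the two constants is optimal (Example 1). The Legendre condition can fail even when the directional inequality holds in all directions with a uniform margin (Example 2).
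- **Theorem 3** contains [10, Theorem 11]. It gives the corresponding result for finitely many equality constraints that are 2-regular along the given direction, under uniform upper bounds on second differences.
- **Theorem 4** shows that $X$ is isomorphic to a Hilbert space if, in addition, these bounds are quadratic on a closed subspace of finite codimension and a constraint qualification holds.

The last conclusion is classical when a single Hessian is assumed coercive. Harder [14] derived it from the existence of a Legendre form on a reflexive space; see also [6]. In Theorem 4 neither reflexivity nor the existence of such a form is assumed.

The proofs move away from the critical direction in several steps. At each step, the Borsuk–Ulam theorem supplies a direction in which the forward and backward increments of all the data coincide, so that only second differences remain. Removing odd terms in this way is a familiar device for polynomials on Banach spaces. Here it replaces differentiability.

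Section 2 contains definitions and lemmas. Section 3 treats (P), and Section 4 treats $(P_1)$.

## 2 Preliminaries

Fix a feasible point $\bar x$. Put $K=\{1,\dots,p\}$ and $I(\bar x)=\{i: g_i(\bar x)=0\}$. Throughout, the $f_k$ and the active $g_i$ are Lipschitz near $\bar x$, and the other $g_i$ are continuous at $\bar x$.

Let $J$ be the disjoint union of $K$ and $I(\bar x)$. Put $\varphi_k=f_k-f_k(\bar x)$ and $e_k=1$ for $k\in K$. Put $\varphi_i=g_i$ and $e_i=0$ for $i\in I(\bar x)$. We write $S_E$ for the unit sphere of a subspace $E$, and $d(x;D)$ for the distance to $D$.

Our optimality assumption is

$$\max_{k\in K}\varphi_k(x)\ge\alpha\|x-\bar x\|^2\quad\text{for all feasible } x \text{ near } \bar x. \tag{1}$$

The point $\bar x$ is a strict local minimum of order two in the sense of [15] exactly when (1) holds for some $\alpha>0$. The case $\alpha=0$ describes a weak local minimum.

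Let $\varphi^\circ(\bar x;\cdot)$ be Clarke's derivative. It is the support function of the nonempty, convex, weak\* compact subdifferential $\partial\varphi(\bar x)$ [7].

**Definition 1** A vector $v$ is *critical* if $\varphi_j^\circ(\bar x;v)\le0$ for all $j\in J$. For such $v$, put

$$a_j=\limsup_{t\downarrow0}2t^{-2}\varphi_j(\bar x+tv),\qquad J(v)=\{j\in J:a_j>-\infty\}.$$

A critical vector is *admissible* if $a_j<+\infty$ for all $j$. A *multiplier* at an admissible $v$ is a pair $(\lambda,x^*)$ with

$$\lambda\in\mathbb R^J_+\setminus\{0\},\qquad \lambda_j=0\ \ (j\notin J(v)),\qquad x^*\in\sum_j\lambda_j\partial\varphi_j(\bar x).$$

We write $\bar\lambda=\sum_{k\in K}\lambda_k$. Terms with $\lambda_j=0$ are omitted from sums.

If $\varphi_j^\circ(\bar x;v)=0$, then $a_j$ is the Páles–Zeidan derivative $\varphi_j^{\circ\circ}(\bar x;v)$. Otherwise $a_j=-\infty$. The vector $v=0$ is admissible, with all $a_j=0$.

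A vector $w$ is a *second-order tangent vector* associated with $v$ if $d(\bar x+tv+\frac{t^2}2w;D)=o(t^2)$. In this notation, the result to be improved reads as follows.

**Theorem 1** (Constantin [10, Theorem 9]) *Let (1) hold with $\alpha>0$, and let $v\ne0$ be critical. Then no second-order tangent vector $w$ associated with $v$ satisfies*

$$\varphi_k^\circ(\bar x;w)+a_k\le0\ \ (k\in K),\qquad \varphi_i^\circ(\bar x;w)+a_i<0\ \ (i\in I(\bar x)). \tag{2}$$

This statement is trivial unless $v$ is admissible.

**Definition 2** Put $\Delta\varphi(x;z)=\varphi(x+z)+\varphi(x-z)-2\varphi(x)$. The *upper symmetric second derivative* of $\varphi$ at $\bar x$ along a linear subspace $E$ is

$$\varphi^\diamond(u)=\limsup_{x\to\bar x,\ s\downarrow0,\ E\ni u'\to u}s^{-2}\Delta\varphi(x;su'),\qquad u\in E.$$

This is a variant of the derivative of Cominetti and Correa [8]. It is even and upper semicontinuous on $E$, and it equals $\varphi''(\bar x)(u,u)$ if $\varphi$ is $C^2$. It is less than $+\infty$ if, for instance, $\varphi$ is a $C^{1,1}$ function plus a Lipschitz function that is concave along $E$.

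**Definition 3** A *tangent family of rank $r$* along $v$ is a triple $(W,E,\Theta)$. Here $W\subseteq X$ is nonempty and convex, $E\subseteq X$ is a linear subspace, and $\Theta$ is a continuous symmetric bilinear map from $E\times E$ into an $r$-dimensional subspace $Z\subseteq X$. Writing $\Theta(u)=\Theta(u,u)$, we require that for each $w\in W$,

$$d\big(\bar x+t(v+u)+\tfrac{t^2}2(w+\Theta(u));D\big)=o(t^2)$$

uniformly for $u$ in compact subsets of $E$.

For any $D$, each nonempty convex set $W$ of second-order tangent vectors associated with $v$ gives a tangent family with $E=\{0\}$ and $r=0$. If $D$ is locally invariant under translations along a subspace, that subspace can serve as $E$. Remark 2 treats regular equality constraints.

**Definition 4** The *genus* $\operatorname{gen}A$ of a compact symmetric set $A\subseteq S_X$ is the least $k\ge0$ for which there is an odd continuous map $A\to\mathbb R^k\setminus\{0\}$. The genus of an arbitrary symmetric set $B\subseteq S_X$ is the supremum of the genera of its compact symmetric subsets.

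We use three standard facts [20]. The first is the Borsuk–Ulam theorem, and the others follow from Tietze's theorem.

- (G1) The unit sphere of a $k$-dimensional subspace has genus $k$.
- (G2) The zero set of an odd continuous map $B\to\mathbb R^k$ has genus at least $\operatorname{gen}B-k$.
- (G3) The genus is subadditive on relatively closed symmetric subsets of $S_E$.

The first lemma uses the usual colouring argument of dimension theory.

**Lemma 1** *Let $A\subseteq S_X$ be compact and symmetric with $\operatorname{gen}A>n(n+1)$. Then every even continuous map $q:A\to\mathbb R^n$ has a fibre of genus greater than $n$.*

*Proof* Suppose not. By Tietze's theorem and antisymmetrization, for each $\xi\in\mathbb R^n$ there is an odd continuous map $\omega_\xi:A\to\mathbb R^n$ with no zero on $q^{-1}(\xi)$. By compactness, it has no zero on $q^{-1}(O_\xi)$ for some open neighbourhood $O_\xi$ of $\xi$.

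Take the barycentric subdivision of a triangulation of $\mathbb R^n$, so fine that each open vertex star meeting $q(A)$ lies in some $O_\xi$. For such a vertex $y$, let $\omega^y$ be the corresponding map $\omega_\xi$, and let $\chi_y$ be the barycentric coordinate of $y$. For $i=0,\dots,n$, put

$$\Omega_i(u)=\sum_y\chi_y(q(u))\,\omega^y(u),$$

where $y$ runs over those of the chosen vertices that are barycentres of $i$-simplices.

The stars occurring in one sum are pairwise disjoint. Hence $(\Omega_0,\dots,\Omega_n)$ is an odd continuous map of $A$ into $\mathbb R^{n(n+1)}\setminus\{0\}$, a contradiction. □

**Lemma 2** *Let $z\in X$ and $s,t>0$. Let $A\subseteq S_X$ be compact and symmetric, with the $\varphi_j$ continuous on $\bar x+t(z+sA)$ and defined at $\bar x+tz$. Let $\omega:A\to\mathbb R^k$ be odd and continuous, and suppose that $\operatorname{gen}A>|J|+k$. Then some $u\in A$ satisfies $\omega(u)=0$, $\|z+su\|\ge\max\{\|z\|,s\}$, and*

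$$\varphi_j(\bar x+t(z+su))=\varphi_j(\bar x+tz)+\tfrac12\Delta\varphi_j(\bar x+tz;tsu),\qquad j\in J.$$

*Proof* The map $\omega$ and the $|J|$ odd functions

$$u\mapsto\varphi_j(\bar x+t(z+su))-\varphi_j(\bar x+t(z-su))$$

have a common zero $u\in A$. The asserted identities hold for both $u$ and $-u$. Choose the sign so that $\|z+su\|\ge\|z-su\|$. Then

$$2\|z+su\|\ge\|z+su\|+\|z-su\|\ge2\max\{\|z\|,s\}.\qquad\square$$

**Lemma 3** *Let (1) hold and let $v$ be admissible. Let $\gamma\in\mathbb R^J$, $w'\in X$ and $\rho\ge0$. Suppose that there is a bounded family $z_t$, defined for small $t>0$, with $\|z_t\|^2\ge\rho$ and*

$$\varphi_j(\bar x+tz_t)\le\varphi_j(\bar x+tv)+\tfrac{t^2}2\gamma_j+o(t^2),\qquad j\in J, \tag{3}$$

$$d\big(\bar x+tz_t+\tfrac{t^2}2w';D\big)=o(t^2). \tag{4}$$

*Then*

$$\varphi_j^\circ(\bar x;w')+a_j+\gamma_j\ge2\alpha\rho e_j\quad\text{for some } j\in J(v). \tag{5}$$

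*Proof* Choose $x_t\in D$ with $x_t=\bar x+tz_t+\frac{t^2}2w'+o(t^2)$. The Lipschitz property, the definition of $\varphi_j^\circ$, and (3) give

$$\limsup_{t\downarrow0}2t^{-2}\varphi_j(x_t)\le\varphi_j^\circ(\bar x;w')+a_j+\gamma_j,\qquad j\in J.$$

Suppose that (5) fails. Then, for some $\varepsilon>0$ and all small $t$, the point $x_t$ is feasible and $\max_k\varphi_k(x_t)\le(\alpha\rho-\varepsilon)t^2$. Since $\|x_t-\bar x\|^2\ge(\rho-o(1))t^2$, this contradicts (1). □

The next lemma produces the multiplier. Its last step is the classical Helly-type proof of the Minkowski–Radon inequality.

**Lemma 4** *Let $v$ be admissible and $\alpha\ge0$. Let $W\subseteq X$ be nonempty and convex, let $Z\subseteq X$ be an $r$-dimensional subspace, and put $n=|J|+r$. Let $\Gamma\subseteq\mathbb R^J\times Z$. Suppose that (5) holds with*

$$(\gamma,\zeta)=\sum_{l=1}^Ls_l^2(\gamma^l,\zeta^l),\qquad w'=w+\zeta,\qquad\rho=\max\{\|v\|^2,s_1^2,\dots,s_L^2\} \tag{6}$$

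*for all $w\in W$, $L\ge0$, $s_l>0$ and $(\gamma^l,\zeta^l)\in\Gamma$. Then for each $c\in[0,1/n]$ there is a multiplier such that*

$$\inf_{w\in W}x^*(w)+\sum_j\lambda_ja_j\ \ge\ 2\alpha\big(1-(n-1)c\big)\bar\lambda\|v\|^2, \tag{7}$$

$$\lambda\cdot\gamma+x^*(\zeta)\ \ge\ 2\alpha c\bar\lambda\qquad\text{for all }(\gamma,\zeta)\in\Gamma. \tag{8}$$

*Proof* The case $L=0$ shows that $J(v)\neq\emptyset$. Let $\mathcal M$ be the set of multipliers $\mu=(\lambda,x^*)$ with $\sum_j\lambda_j=1$. It is convex and weak\* compact.

Let $\Phi(\mu)$ denote the left side of (7). This function is concave, positively homogeneous and upper semicontinuous. For $\kappa=(\gamma,\zeta)$, put $\langle\mu,\kappa\rangle=\lambda\cdot\gamma+x^*(\zeta)$. Let $\mathcal C$ be the convex set of all multipliers with $\Phi(\mu)\ge0$ and $\langle\mu,\kappa\rangle\ge0$ for all $\kappa\in\Gamma$. Let $\widehat\Gamma$ be the convex cone generated by $\Gamma\cup\{0\}$.

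By hypothesis, for each $(w,\kappa)\in W\times\widehat\Gamma$ the expression

$$x^*(w)+\sum_j\lambda_ja_j+\langle\mu,\kappa\rangle-2\alpha\bar\lambda\|v\|^2$$

is nonnegative at some $\mu\in\mathcal M$. The expression is affine in $(w,\kappa)$, and affine and continuous in $\mu$. By the minimax theorem [12], one $\mu\in\mathcal M$ makes it nonnegative for all $(w,\kappa)$. Thus there is $\mu_0\in\mathcal C$ with $\Phi(\mu_0)\ge2\alpha\bar\lambda\|v\|^2$.

Next fix $\kappa_0\in\Gamma$. Apply the same argument, with variables $(w,\kappa,\sigma)\in W\times\widehat\Gamma\times[0,\infty)$, to

$$x^*(w)+\sum_j\lambda_ja_j+\langle\mu,\kappa+\sigma\kappa_0\rangle-2\alpha\bar\lambda\sigma .$$

This is permitted because $\kappa+\sigma\kappa_0$ has a representation (6) with $\rho\ge\sigma$. Taking $\sigma=0$ and then letting $\sigma\to\infty$, we obtain $\mu_{\kappa_0}\in\mathcal C$ with $\langle\mu_{\kappa_0},\kappa_0\rangle\ge2\alpha\bar\lambda$.

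If some element of $\mathcal C$ has $\bar\lambda=0$, it satisfies (7) and (8). Otherwise $\bar\lambda$ has a positive minimum on the compact set $\mathcal C\cap\mathcal M$. Then $\mathcal C_1=\{\mu\in\mathcal C:\bar\lambda=1\}$ is compact and convex, and we rescale $\mu_0$ and all $\mu_\kappa$ to lie in it.

Put $\pi(\lambda,x^*)=(\lambda,x^*|_Z)$. The compact convex set $Y=\pi(\mathcal C_1)$ lies in an affine space of dimension $n-1$. Consider the sets $\frac1ny+(1-\frac1n)Y$ for $y\in Y$. Any $n$ of them contain the mean of the corresponding points $y$. By Helly's theorem, they all have a common point $y_*$.

Hence, for every $\mu\in\mathcal C_1$, there is $\mu'\in\mathcal C_1$ with

$$\pi\big(\tfrac1n\mu+(1-\tfrac1n)\mu'\big)=y_*.$$

Put $\mu_1=\frac1n\mu_0+(1-\frac1n)\mu_0'$. Concavity gives $\Phi(\mu_1)\ge2\alpha\|v\|^2/n$. The value $\langle\mu,\kappa\rangle$ depends only on $\pi(\mu)$, so for $\kappa\in\Gamma$,

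$$\langle\mu_1,\kappa\rangle=\tfrac1n\langle\mu_\kappa,\kappa\rangle+(1-\tfrac1n)\langle\mu_\kappa',\kappa\rangle\ge2\alpha/n.$$

The multiplier $(1-nc)\mu_0+nc\,\mu_1$ satisfies (7) and (8). □

## 3 Necessary conditions for problem (P)

We now state the main result.

**Theorem 2** *Let (1) hold for (P) with $\alpha\ge0$. Let $v$ be admissible, and let $(W,E,\Theta)$ be a tangent family of rank $r$ along $v$. Put $n=p+|I(\bar x)|+r$. Then for every $c\in[0,1/n]$ there is a multiplier $(\lambda,x^*)$ with both of the following properties.*

*(a) For all $w\in W$,*

$$x^*(w)+\sum_j\lambda_ja_j\ \ge\ 2\alpha\big(1-(n-1)c\big)\bar\lambda\|v\|^2 .$$

*(b) On the set $\Sigma=\{u\in S_E:\varphi_j^\diamond(u)<+\infty\text{ for all }j\in J\}$, the inequality*

$$\sum_j\lambda_j\varphi_j^\diamond(u)+x^*(\Theta(u))\ \ge\ 2\alpha c\bar\lambda$$

*holds outside a symmetric set of genus at most $n(n+1)$.*

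*Proof* Let $\Gamma$ consist of those $(\gamma,\zeta)\in\mathbb R^J\times Z$ for which there is a compact symmetric set $A\subseteq S_E$, with $\operatorname{gen}A>n$, such that

$$\varphi_j^\diamond(u)<\gamma_j\ \ (j\in J),\qquad\Theta(u)=\zeta\qquad\text{for all }u\in A.$$

We check the hypothesis of Lemma 4. Take data as in (6), and let $A_l$ be a set associated with $(\gamma^l,\zeta^l)$. By Definition 2 and compactness, there is $\delta>0$ such that

$$\Delta\varphi_j(x;su)\le s^2\gamma_j^l\qquad\text{for }u\in A_l,\ \ \|x-\bar x\|<\delta,\ \ 0<s<\delta. \tag{9}$$

Fix a small $t>0$ and put $y_0=0$. Suppose that $y_{l-1}\in E$ has been constructed. Apply Lemma 2 with $z=v+y_{l-1}$, $s=s_l$, $A=A_l$, and the map $\omega(u)=\Theta(y_{l-1},u)\in Z$. It gives a vector $u_l\in A_l$, and we put $y_l=y_{l-1}+s_lu_l$.

Set $z_t=v+y_L$. Lemma 2 gives $\|z_t\|^2\ge\rho$. Together with (9), it also gives (3).

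The cross terms of $\Theta$ vanish by construction, so $\Theta(y_L)=\sum_ls_l^2\zeta^l=\zeta$. Although $y_L$ depends on $t$, it stays in the compact set $\sum_ls_lA_l\subseteq E$. Definition 3 therefore gives (4) with $w'=w+\zeta$, and Lemma 3 gives (5).

Let $(\lambda,x^*)$ be the multiplier from Lemma 4. Then (a) is (7).

Suppose that (b) is false. Then there is a compact symmetric set $A\subseteq\Sigma$, of genus greater than $n(n+1)$, at every point of which the inequality in (b) fails. For each $u\in A$, choose $\gamma\in\mathbb R^J$ with

$$\gamma_j>\varphi_j^\diamond(u)\ \ (j\in J),\qquad\lambda\cdot\gamma+x^*(\Theta(u))<2\alpha c\bar\lambda .$$

By upper semicontinuity, these inequalities persist near $u$. A partition of unity gives a continuous map $q:A\to\mathbb R^J$ such that they hold with $\gamma=q(u)$ for every $u\in A$. Replacing $q$ by its even part, we may assume that $q$ is even.

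By Lemma 1, the map $(q,\Theta):A\to\mathbb R^J\times Z$ has a fibre of genus greater than $n$. Its value on that fibre belongs to $\Gamma$ and violates (8). □

**Remark 1** Theorem 1 follows by taking $E=\{0\}$, $W=\{w\}$ and $c=0$. Indeed, if $w$ solves (2), then

$$0\le2\alpha\bar\lambda\|v\|^2\le x^*(w)+\sum_j\lambda_ja_j\le\sum_j\lambda_j\big(\varphi_j^\circ(\bar x;w)+a_j\big)\le0 .$$

The first inequality is strict if $\bar\lambda>0$, and the last is strict if $\bar\lambda=0$.

Part (a) by itself is a multiplier rule of the Páles–Zeidan type [19] with a margin. The new content is (b) and its validity for the same multiplier.

**Remark 2** Consider $(P_1)$ with $h$ twice Fréchet differentiable at $\bar x$. Suppose that $h'=h'(\bar x)$ is onto $\mathbb R^r$ and $h'v=0$. Let $R$ be a linear right inverse of $h'$, and put

$$W=\{w:h'w+h''(v,v)=0\},\qquad\Theta=-Rh''.$$

Let $E$ be any subspace of $\ker h'\cap\ker h''(v,\cdot)$. Taylor's formula and Lyusternik's estimate $d(x;D)\le C|h(x)|$ [1] show that $(W,E,\Theta)$ is a tangent family.

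By (a), $x^*$ is bounded below on $W$. Hence $x^*=-\nu\cdot h'$ for some $\nu\in\mathbb R^r$. The terms $x^*(w)$ and $x^*(\Theta(u))$ then become $\nu\cdot h''(v,v)$ and $\nu\cdot h''(u,u)$.

If $X$ is a Hilbert space, we can apply Theorem 2 with modulus zero to the objectives $f_k-\alpha\|\cdot-\bar x\|^2$. This gives (a) and (b) with both factors $1-(n-1)c$ and $c$ replaced by $1$. For general norms, the factors in Theorem 2 are optimal for every $n$, as the next example shows.

**Example 1** Let $X=\mathbb R\times(\ell_2)^p$, with

$$f_1(x)=x_0^2+|x_1|^2,\qquad f_k(x)=|x_k|^2\ \ (2\le k\le p),\qquad\|x\|^2=\max_kf_k(x).$$

There are no constraints, and (1) holds at $0$ with $\alpha=1$. Take $v=(1,0,\dots,0)$, $W=\{0\}$, $E=X$ and $r=0$, so that $n=p$. Normalize $\bar\lambda=1$.

The left side of (a) is $2\lambda_1$. On the unit sphere of the $k$-th copy of $\ell_2$, which has infinite genus, the left side of (b) is $2\lambda_k$. Thus (b), with any finite bound on the genus, forces $\lambda_k\ge c$ for all $k$. Consequently $c\le1/n$ and $\lambda_1\le1-(n-1)c$.

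The following example shows that (b) is not a consequence of (a), even in finite dimensions.

**Example 2** Let $X=\mathbb R^7\times\mathbb R^7$ be Euclidean, with no constraints. Let $M(\tau)$ be a smooth periodic curve of $7\times7$ matrices that passes through every matrix with one entry equal to $\pm28$ and all other entries zero. Near the origin, put

$$\psi(x)=\big\langle x_1,M(\log\log(1/\|x\|))\,x_2\big\rangle,\qquad\psi(0)=0,$$

$$f_1=|x_1|^2-2|x_2|^2+\psi,\qquad f_2=|x_2|^2-2|x_1|^2+\psi .$$

For $x\ne0$ and $\tau=\log\log(1/\|x\|)$, differentiation gives

$$\psi''(x)(u,u)=2\langle u_1,M(\tau)u_2\rangle+O\big(\|u\|^2/\log(1/\|x\|)\big).$$

So $f$ is $C^{1,1}$ and $f'(0)=0$. Every $v$ is admissible, and

$$\max_\tau\langle v_1,M(\tau)v_2\rangle\ge28\|v_1\|_\infty\|v_2\|_\infty\ge4|v_1||v_2|.$$

If $|v_1|\ge|v_2|$, this yields $a_1\ge2\|v\|^2$. Otherwise it yields $a_2\ge2\|v\|^2$. Hence (a) holds in every direction with $\alpha=1$ and $c=0$, and the condition of Theorem 1 is satisfied.

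Now take $v=0$, $W=\{0\}$, $E=X$ and $r=0$, so that $n(n+1)=6$. On the unit spheres of the two factors, $(f_1^\diamond,f_2^\diamond)$ equals $(2,-4)$ and $(-4,2)$, respectively. Both spheres have genus $7$. So (b) requires $\lambda_1\ge2\lambda_2$ and $\lambda_2\ge2\lambda_1$, which is impossible for a multiplier. The origin is therefore not even a weak local minimum.

## 4 Necessary conditions for problem $(P_1)$ with degenerate equality constraints

Let $h=(h_1,h_2):U\to\mathbb R^{r_1}\times\mathbb R^{r_2}$ and $r=r_1+r_2$. Assume that $h_1$ is twice and $h_2$ is three times Fréchet differentiable at $\bar x$, and that $h_2'(\bar x)=0$. Either component may be absent. Derivatives of $h$ are taken at $\bar x$, and in this section coordinate spaces carry the maximum norm.

For $v\in X$, put

$$\Psi w=\big(h_1'w,\ h_2''(v,w)\big),\qquad b=\big(h_1''(v,v),\ \tfrac13h_2'''(v,v,v)\big),$$

$$H(u,u')=\big(h_1''(u,u'),\ h_2'''(v,u,u')\big).$$

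We call $h$ *2-regular along $v$* if $\Psi v=0$ and $\Psi:X\to\mathbb R^r$ is onto. For $r_1=0$, this is the condition of [10] imposed in one direction only.

Let $E\subseteq X$ be a linear subspace. We assume that there are bounded, continuous, even functions $q_j:S_E\to\mathbb R$, $j\in J$, such that

$$\Delta\varphi_j(x;su)\le s^2\big(q_j(u)+o(1)\big)\quad\text{as }x\to\bar x,\ s\downarrow0,\ \text{uniformly in }u\in S_E. \tag{10}$$

This assumption is vacuous for $E=\{0\}$. For $C^2$ data it holds with $E=X$ and $q_j(u)=\varphi_j''(\bar x)(u,u)$.

**Theorem 3** *Let (1) hold for $(P_1)$ with $\alpha\ge0$. Let $v$ be admissible, let $h$ be 2-regular along $v$, and assume (10). Put $n=p+|I(\bar x)|+r$. Then for every $c\in[0,1/n]$ there is a multiplier of the form $(\lambda,-\nu\cdot\Psi)$, with $\nu\in\mathbb R^r$, that has both of the following properties.*

*(a)* $\ \sum_j\lambda_ja_j+\nu\cdot b\ge2\alpha\big(1-(n-1)c\big)\bar\lambda\|v\|^2$.

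*(b) For each $\beta<2\alpha c\bar\lambda$ there is $\varepsilon>0$ such that the set*

$$\Big\{u\in S_E:\ |h_2''(u,u)|\le\varepsilon,\ \ \sum_j\lambda_jq_j(u)+\nu\cdot H(u,u)\le\beta\Big\}$$

*has finite genus.*

*Proof* Let $R$ be a linear right inverse of $\Psi$. Put $Z=R(\mathbb R^r)$, $\Theta=-RH$ and $W=\{w:\Psi w+b=0\}$. With $q=(q_j)$, define the relatively closed symmetric sets

$$B_\varepsilon(\gamma,\zeta)=\{u\in S_E:\ |q(u)-\gamma|\le\varepsilon,\ \|\Theta(u)-\zeta\|\le\varepsilon,\ |h_2''(u,u)|\le\varepsilon\}.$$

Let $\Gamma$ consist of those $(\gamma,\zeta)$ for which $B_\varepsilon(\gamma,\zeta)$ has infinite genus for every $\varepsilon>0$. To check the hypothesis of Lemma 4, take data as in (6) and fix a small $t>0$.

*Step 1: choice of the sets.* Let $E_w$ consist of those $u\in E$ for which

$$\Psi u=0,\qquad H(v,u)=0,\qquad h_2''(u,w'')=0\ \text{ for all }w''\in w+Z.$$

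These are finitely many continuous linear conditions. We choose, in the order $l=L,L-1,\dots,1$, compact symmetric sets

$$A_l\subseteq B_{t^2}(\gamma^l,\zeta^l)\cap E_w,\qquad\operatorname{gen}A_l>|J|+4r,$$

such that

$$|h_2'''(u,u',u')|\le t\qquad\text{for }u\in A_l,\ \ u'\in A_{l+1}\cup\dots\cup A_L. \tag{11}$$

To see that this is possible, note that the operators $h_2'''(\cdot,u',u')$ in (11) form a norm compact set. Take a finite $t$-net of this set. By (G2), the intersection of $B_{t^2}(\gamma^l,\zeta^l)$ with $E_w$ and with the kernels of the net still has infinite genus. Choose $A_l$ inside this intersection.

*Step 2: choice of the vectors.* Construct $y_0=0$ and $y_l=y_{l-1}+s_lu_l$, with $u_l\in A_l$, as in the proof of Theorem 2. This time use in Lemma 2 the odd map

$$\omega(u)=\big(H(y_{l-1},u),\ h_2''(y_{l-1},u),\ h_2'''(y_{l-1},y_{l-1},u),\ h_2'''(u,u,u)\big),$$

which has at most $4r$ components.

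Put $y=y_L\in E_w$ and $z_t=v+y$. These vectors are bounded independently of $t$, and $\|z_t\|^2\ge\rho$. Lemma 2 and the uniform estimate (10) give (3). From $\omega(u_l)=0$ and (11) we also get

$$\Theta(y)=\zeta+O(t^2),\qquad h_2''(y,y)=O(t^2),$$

$$h_2'''(y,y,y)=3\sum_{l<l'}s_ls_{l'}^2\,h_2'''(u_l,u_{l'},u_{l'})=O(t).$$

*Step 3: restoring the equality constraints.* For $\xi\in\mathbb R^r$ with $|\xi|\le1$, put

$$x(\xi)=\bar x+tz_t+\tfrac{t^2}2(w+\zeta+R\xi),\qquad G_t(\xi)=\big(2t^{-2}h_1(x(\xi)),\ 2t^{-3}h_2(x(\xi))\big).$$

We have $\Psi v=0$ and $y\in E_w$. Taylor's formula therefore gives, uniformly in $\xi$,

$$G_t(\xi)=\Psi(w+\zeta+R\xi)+b+H(y,y)+\big(0,\ t^{-1}h_2''(y,y)+\tfrac13h_2'''(y,y,y)\big)+o(1).$$

Since $\Psi w+b=0$ and $H(y,y)=-\Psi\Theta(y)$, Step 2 reduces this to $G_t(\xi)=\xi+o(1)$.

For small $t$, Brouwer's theorem applied to $\xi\mapsto\xi-G_t(\xi)$ gives a zero $\xi_t$ of $G_t$, and $\xi_t\to0$. Thus (4) holds with $w'=w+\zeta$. Lemma 3 gives (5).

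*Step 4: the multiplier.* Take $(\lambda,x^*)$ from Lemma 4. By (7), $x^*$ is bounded below on $W$, so it vanishes on $\ker\Psi$. Hence $x^*=-\nu\cdot\Psi$ for some $\nu$. It follows that $x^*(w)=\nu\cdot b$ on $W$ and $x^*(\Theta(u))=\nu\cdot H(u,u)$. This proves (a).

For (b), let $T$ be the set of points $(\gamma,\zeta)$ in the closure of $(q,\Theta)(S_E)$ that satisfy $\lambda\cdot\gamma+x^*(\zeta)\le\beta$. It is compact, and by (8) it is disjoint from $\Gamma$. So each $\kappa\in T$ has a radius $\varepsilon_\kappa>0$ for which $B_{\varepsilon_\kappa}(\kappa)$ has finite genus.

Cover $T$ by finitely many of the corresponding open balls, and let $\varepsilon$ be their least radius. The set in (b) is contained in a finite union of the sets $B_{\varepsilon_\kappa}(\kappa)$. Now apply (G3). □

**Remark 3** With $E=\{0\}$ and $r_1=0$, the argument of Remark 1 recovers [10, Theorem 11]. Part (a) with $\alpha=0$ gives the dual rule quoted as Theorem 6 in [10], without Gâteaux differentiability, Clarke regularity or finite dimensionality. For smooth data, (a) is a condition of the type in [3, 4].

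We next consider quadratic bounds $q_j$. A continuous quadratic form $Q$ on a Banach space $E$ will be called *essentially coercive* if $Q(u)\ge\delta\|u\|^2$, for some $\delta>0$, on a closed subspace of finite codimension. That subspace is a Hilbert space under the equivalent norm $\sqrt Q$. Hence $E$ is isomorphic to a Hilbert space.

**Lemma 5** *Let $Q_1,\dots,Q_d$ be continuous quadratic forms on a Banach space $E$. Suppose that $\{u\in S_E:\max_jQ_j(u)\le\varepsilon\}$ has finite genus for some $\varepsilon>0$. Then some convex combination of the $Q_j$ is essentially coercive.*

*Proof* Let the genus be less than $N$, and put $\delta=4^{-N}\varepsilon$. We claim that $\max_jQ_j(u)\ge\delta\|u\|^2$ on some closed subspace $E_1$ of finite codimension.

Suppose not. Then we can successively choose $u_1,\dots,u_N\in S_E$, with norming functionals $\ell_1,\dots,\ell_N$, such that $Q_j(u_i)<\delta$ for all $i,j$, and such that each $u_i$ is annihilated by the earlier functionals and is $Q_j$-orthogonal to the earlier vectors for every $j$. These vectors are linearly independent.

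If $u=\sum_i\theta_iu_i$ has norm one, applying $\ell_i$ gives $|\theta_i|\le1+\sum_{i'<i}|\theta_{i'}|$. Hence $|\theta_i|\le2^{i-1}$, and

$$Q_j(u)=\sum_i\theta_i^2Q_j(u_i)\le\varepsilon.$$

This contradicts (G1) and proves the claim.

By the claim, $(Q_1,\dots,Q_d)$ satisfies (1) on $E_1$ at the origin, with $\alpha=\delta$. Apply Theorem 2 on $E_1$ with $v=0$, $r=0$ and $c=1/d$. It gives a convex combination $Q$ for which $\{u\in S_{E_1}:Q(u)\le\delta/(2d)\}$ has finite genus. The claim, applied to the single form $Q$ on $E_1$, completes the proof. □

The isomorphic consequence of Lemma 5 is close to results of Makarov and Deville on smooth Banach spaces (see [11, Chapter V]). We do not claim that consequence by itself as new.

**Theorem 4** *In addition to the hypotheses of Theorem 3, suppose that:*

1. *$\alpha>0$;*
2. *$E$ is closed and of finite codimension, and each $q_j$ is the restriction of a continuous quadratic form on $E$;*
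3. *some $w$ satisfies $\Psi w+b=0$ and $\varphi_i^\circ(\bar x;w)+a_i<0$ for all $i\in I(\bar x)$.*

*Then there are a multiplier $(\lambda,-\nu\cdot\Psi)$ with $\bar\lambda=1$ and a vector $\eta\in\mathbb R^{r_2}$ such that*

$$\sum_j\lambda_ja_j+\nu\cdot b\ge\frac{2\alpha}n\|v\|^2$$

*and the form*

$$u\mapsto\sum_j\lambda_jq_j(u)+\nu\cdot H(u,u)+\eta\cdot h_2''(u,u) \tag{12}$$

*is essentially coercive on $E$. In particular, $X$ is isomorphic to a Hilbert space.*

*Proof* Apply Theorem 3 with $c=1/n$. If $\bar\lambda=0$, then (a) and hypothesis 3 give

$$0\le\sum_i\lambda_ia_i+\nu\cdot b\le\sum_i\lambda_i\big(a_i+\varphi_i^\circ(\bar x;w)\big)<0.$$

So we may normalize $\bar\lambda=1$, and (a) is the asserted inequality.

Put $Q(u)=\sum_j\lambda_jq_j(u)+\nu\cdot H(u,u)$. By (b) with $\beta=\alpha/n$, Lemma 5 applies to the family consisting of $Q$ and the components of $h_2''$ and $-h_2''$. Hence $\tau Q+\eta'\cdot h_2''$ is essentially coercive for some $\tau\ge0$ and some $\eta'$.

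If $\tau>0$, take $\eta=\eta'/\tau$. If $\tau=0$, take for $\eta$ a large multiple of $\eta'$, which suffices because $Q$ is bounded on $S_E$. Finally, $X$ is the direct sum of $E$ and a finite-dimensional space. □

For $r_1=0$, hypothesis 3 is the constraint qualification $(C_1)$ of [10]. For $C^2$ data, (12) is the Hessian of Avakov's generalized Lagrangian [4],

$$\sum_j\lambda_j\varphi_j(x)+\nu_1\cdot h_1(x)+\eta\cdot h_2(x)+\nu_2\cdot h_2'(x)v,\qquad\nu=(\nu_1,\nu_2).$$

When the equality constraints are regular we may take $v=0$. This gives a statement about composite nonsmooth problems.

**Corollary 1** *Let $F:U\to\mathbb R^N$ and $h:U\to\mathbb R^r$ be twice Fréchet differentiable at $\bar x$, with $h'(\bar x)$ onto. Let $\varphi_j=\phi_j\circ F$ for $j\in J$, where each $\phi_j:\mathbb R^N\to\mathbb R$ is locally Lipschitz. Suppose that some $w\in\ker h'(\bar x)$ satisfies $\phi_i^\circ(F(\bar x);F'(\bar x)w)<0$ for all $i\in I(\bar x)$. If $\bar x$ is a strict local minimum of order two of $(P_1)$, then $X$ is isomorphic to a Hilbert space.*

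*Proof* On $X\times\mathbb R^N$, replace $\varphi_j(x)$ by $\phi_j(y)$ and impose the regular equality constraint $(h(x),F(x)-y)=0$. Since $F$ is Lipschitz near $\bar x$, the point $(\bar x,F(\bar x))$ is a strict local minimum of order two of the new problem. Apply Theorem 4 with $r_2=0$, $v=0$, $E=X\times\{0\}$ and $q_j=0$. Hypothesis 3 holds for the vector $(w,F'(\bar x)w)$. □

Thus no problem of this form on $C[0,1]$, or on $L^s[0,1]$ with $s\ne2$, has a strict local minimum of order two in the norm of the space.

In the remaining examples $z\in L^4[0,1]$, a space that is not isomorphic to a Hilbert space. Products carry the maximum norm.

**Example 3** On $\mathbb R^2\times L^4$, let

$$f=|\xi_2|+\xi_1^2+P(z),\qquad h=h_2=\xi_1\xi_2-\int z^2,$$

where $P\ge0$ is any $C^2$ function with $P(0)=0$. The origin is a strict local minimum.

The nonzero critical directions with $h''(v,v)=0$ are $v=(v_1,0,0)$, $v_1\ne0$. The map $h$ is 2-regular along each of them, and $a_1=2\|v\|^2$. So the condition of [10, Theorem 11] holds. Even part (a) of Theorem 3 holds, with the uniform modulus $\alpha=1$.

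Nevertheless, Theorem 4 with $E=\{0\}\times L^4$ shows that the origin is not a strict local minimum of order two for any choice of $P$.

**Example 4** In each of the following problems, the origin is a strict local minimum of order two. They show that the hypotheses of Theorem 4 cannot simply be dropped.

(i) Let $f=\|z\|^2$, with no constraints. This function is $C^{1,1}$, so bounded $q_j$ do not suffice in place of quadratic ones.

(ii) Let $f=\xi$, $g_1=\int z^4-\xi^2$ and $g_2=-\xi$. Feasible points satisfy $\xi\ge\|z\|^2$. Here hypothesis 3 fails.

(iii) Let $f=|\xi|$ and $h=\int(z^2+z^4)-\xi^2$. Feasible points satisfy $|\xi|\ge\|z\|^2$. The map $h$ is 2-regular along every nonzero $v$ with $h''(v,v)=0$, but no such $v$ is critical.

(iv) Let $f=|\xi_2|+\xi_1^2$ and $h=\xi_1^2\xi_2-\int z^4$. At feasible points, $f\ge2(|\xi_2|\xi_1^2)^{1/2}=2\|z\|^2$. Here $h'=0$ and $h''=0$. The critical direction $v=(1,0,0)$ satisfies $h'''(v,v,v)=0$, and $h'''(v,v,\cdot)$ is onto. So 2-regularity cannot be replaced by 3-regularity.

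## 5 Conclusions

We have added to the directional conditions of [10] a strengthened Legendre condition that holds for the same multiplier, in any Banach space. For problem (P), its constants are optimal. For 2-regular equality constraints it holds on the approximate null cone of $h_2''$, under the uniform bounds (10). With quadratic bounds on a closed subspace of finite codimension and a constraint qualification, it forces the space to be isomorphic to a Hilbert space.

The conditions are necessary ones only. The Legendre part of Theorem 2 gives no information outside $\Sigma$, or when $\dim E\le n(n+1)$. We do not know the optimal bound on the genus.
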